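\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[algoruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\offdiag}{offdiag}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ones}{{\bf 1}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bw}{{\bm w}}
\newcommand{\ba}{{\bm a}}
\newcommand{\bb}{{\bm b}}
\newcommand{\be}{{\bm e}}
\newcommand{\mm}{{\bm m}}
\newcommand{\bs}{{\bm \sigma}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Component-wise accurate fractional powers of an M-matrix from its triplet, at a cost independent of conditioning}
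\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be an $n\times n$ M-matrix, possibly singular and reducible, given by a triplet, that is, by its off-diagonal entries and by vectors $\bu>0$, $\bv\ge0$ with $A\bu=\bv$. For $0<\alpha<1$, the power $A^\alpha$ has a triplet with the same $\bu$. We prove that, for fixed $\bu$, this triplet has component-wise condition number less than $2n$, and we find the best constant for the off-diagonal entries. We then give a cancellation-free algorithm that computes the triplet and all the entries of $A^\alpha$ to relative tolerance $\delta$ in $O(n^3\log(1/\delta)\log(n/\delta))$ operations. If the machine precision $\varepsilon$ is small enough in terms of $n$ and $\delta$, rounding adds a relative error $O((n^2\log n+\log\log(1/\delta))\varepsilon)$. Neither bound depends on the entries of $A$ or on $\alpha$. Overflow and underflow are excluded, and a few scalar functions, such as $x^\alpha$, count as single accurate operations. Earlier triplet algorithms treat $\alpha=1/2$, and both their cost and their error estimates deteriorate with the conditioning of $A$.
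\end{abstract}

\section{Introduction}\label{sec:intro}

A matrix of the form $A=sI-B$, with $B$ nonnegative and $s$ not smaller than the spectral radius of $B$, is called an M-matrix. Graph Laplacians and many discretized diffusion operators are of this kind, and their fractional powers $A^\alpha$, $0<\alpha<1$, describe diffusion with long-range jumps \cite{bbds}. The entries of $A^\alpha$ may differ by many orders of magnitude, so that an error bound in norm says nothing about the smaller ones.

For linear systems there is a well-known remedy. One stores $A$ as a \emph{triplet} $(P,\bu,\bv)$, where $-P$ is the off-diagonal part of $A$, $\bu>0$, and $\bv=A\bu\ge0$. Relative perturbations of $P$ and $\bv$ are amplified by at most $2n-1$ in each entry of $A^{-1}$, however ill-conditioned $A$ may be \cite{axy1}. The GTH form of Gaussian elimination \cite{gth,axy2} computes $A^{-1}$ from the triplet in $O(n^3)$ operations, with a component-wise error bound that depends only on $n$ and on the machine precision $\varepsilon$; see \cite{gny} for the bit complexity of this problem. Thus, for the inverse, both cost and accuracy are independent of the data.

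Bini, Iannazzo, Meini and Meng \cite{bimm} brought triplets to the matrix square root. They proved that $A^{1/2}$ has a triplet whenever $A$ has one, and they wrote Cyclic Reduction (CR) and the Incremental Newton iteration in terms of triplets. Their version of CR is implemented in the toolbox \cite{inp}. It is very accurate in experiments, but the analysis in \cite[Sect.~5]{bimm} covers one step, whose relative error is $O(n^2\log n)\varepsilon$. The estimate indicated there for $\ell$ steps is larger by a factor $2^\ell$, and the number of steps grows with the condition number. For singular matrices the same authors later studied linearly convergent fixed point iterations \cite{bimm2}, with an error estimate proportional to $1/(1-\rho)$, where $\rho$ is the convergence rate. The computation of $p$th roots is left open in \cite[Sect.~7]{bimm}.

We show that every power $A^\alpha$, $0<\alpha<1$, of an M-matrix given by a triplet behaves like the inverse, up to logarithmic factors. First, for fixed $\bu$, the triplet of $A^\alpha$ depends on that of $A$ with an amplification factor less than $2n$ (Theorem~\ref{thm:pert}). Second, for a tolerance $0<\delta\le1/4$, we compute the triplet and the entries $x_{ij}$ of $A^\alpha$ in
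\[
O\bigl(n^3\log(1/\delta)\log(n/\delta)\bigr)
\]
operations, and the computed values satisfy
\[
|\wh x_{ij}-x_{ij}|\le2(\delta+\psi)|x_{ij}|,\qquad
\psi=O\bigl(n^2\log n+\log\log(1/\delta)\bigr)\varepsilon,
\]
provided that $\psi\le1$ (Theorem~\ref{thm:main}). The implied constants are absolute. We assume that there is no overflow or underflow, and that a few scalar functions, among them $x^\alpha$, are evaluated accurately at unit cost. Apart from the $\log\log$ term, the rounding error of the whole computation has the order obtained in \cite{bimm} for a single step. As far as we know, these results are new already for $\alpha=1/2$. In that case there are Laplacians with weights $1$ and $4$ on which CR needs order $n^4$ operations to get all entries within a factor $2$, while the present algorithm needs $O(n^3\log n)$.

The starting point is the trapezoidal rule for the integral representation of $A^\alpha$, a standard tool for approximation in norm \cite{bonito}. An argument of Beylkin and Monz\'on \cite{bm} shows that the infinite rule is accurate in each entry. The difficulty is that the number of nodes $t$ that matter is unbounded, and each of them requires the resolvent $(tI+A)^{-1}$.

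We overcome this with one elimination, which attaches a scale to each index. Its pivoting rule is a relaxed form of the column diagonal dominance pivoting of \cite{pena,ye}. At a node $t$, the indices of scale much larger than $t$ can be eliminated as if $t$ were zero, an idea familiar from Markov chains with several time scales \cite{meyer,betz}. For the indices of scale much smaller than $t$, we keep two terms of a Neumann series. This truncation need \emph{not} be component-wise accurate for the resolvent at $t$. The key observation is that what it discards is negligible, entry by entry, compared with the contribution of a smaller node. Each index then needs real work at a polylogarithmic number of nodes, and all other nodes are summed in closed form.

Section~\ref{sec:prel} collects the known facts that we use. Section~\ref{sec:pow} deals with the existence and the conditioning of the triplet of $A^\alpha$. The algorithm is derived in Section~\ref{sec:alg}, and its rounding errors are bounded in Section~\ref{sec:err}. Section~\ref{sec:cr} compares it with CR, and Section~\ref{sec:conc} discusses its limitations.

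\section{Preliminaries}\label{sec:prel}

\subsection{M-matrices}

Inequalities between arrays are component-wise, $\ones$ is the vector of ones, and $\offdiag(X)$ is the matrix $X$ with its diagonal set to zero. The following facts can be found in \cite[Ch.~6]{bp}; for semisimplicity see \cite[Cor.~5]{bimm}.

\begin{theorem}\label{thm:facts}
Let $\offdiag(A)\le0$ and $A\bu\ge0$ for some $\bu>0$.
\begin{itemize}
\item[(1)] $A$ is an M-matrix, and it is nonsingular if $A\bu>0$. Its nonzero eigenvalues have positive real part, and the eigenvalue $0$, if present, is semisimple.
\item[(2)] If $A$ is nonsingular, then so are its principal submatrices, and $0\le(A+D)^{-1}\le A^{-1}$ for every diagonal $D\ge0$.
\end{itemize}
\end{theorem}

For $P\ge0$ with zero diagonal, the \emph{Laplacian} of $P$ is $\cL(P)=\diag(P\ones)-P$. The matrix with triplet $(P,\ones,\bv)$ is $\cL(P)+\diag(\bv)$.

\subsection{Perturbations and Schur complements of triplets}

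For nonnegative arrays of the same size and $\eta\ge0$, we write
\[
X\approx_\eta Y\quad\hbox{if}\quad e^{-\eta}Y\le X\le e^\eta Y.
\]
This relation is symmetric. It is preserved by sums and by reciprocals of positive numbers, while the indices $\eta$ add up under products and under transitivity.

The first part of the next lemma is a case of the all minors matrix tree theorem \cite{chaiken}. The second part follows from it by Cramer's rule; compare \cite{axy1}.

\begin{lemma}\label{lem:inv}
Let $B\in\mathbb R^{n\times n}$ have the triplet $(P,\ones,\bv)$. Then $\det B$ and the entries of the adjugate of $B$ are homogeneous polynomials in the $p_{ij}$ and $v_i$ with nonnegative coefficients, of degree $n$ and $n-1$, respectively. If $B$ is nonsingular and $\wt B$ has the triplet $(\wt P,\ones,\wt\bv)$ with $(\wt P,\wt\bv)\approx_\eta(P,\bv)$, then $\wt B$ is nonsingular and $\wt B^{-1}\approx_{(2n-1)\eta}B^{-1}$.
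\end{lemma}

\begin{lemma}\label{lem:schur}
Let $B$ have the triplet $(P,\ones,\bv)$, and partition the indices into two blocks. Then $B_{11}$ has the triplet $(P_{11},\ones,\bv_1+P_{12}\ones)$. If $B_{11}$ is nonsingular and $G=B_{11}^{-1}$, its Schur complement $S$ has the triplet $(K,\ones,\bs)$, where
\begin{equation}\label{eq:schur}
K=\offdiag(P_{22}+P_{21}GP_{12}),\qquad \bs=\bv_2+P_{21}G\bv_1.
\end{equation}
If $B$ is nonsingular, then
\begin{equation}\label{eq:block}
B^{-1}=\begin{bmatrix}G&0\\0&0\end{bmatrix}+US^{-1}V,\qquad
U=\begin{bmatrix}GP_{12}\\I\end{bmatrix},\quad
V=\begin{bmatrix}P_{21}G&I\end{bmatrix}.
\end{equation}
\end{lemma}
\begin{proof}
The first block row of $B\ones=\bv$ gives the triplet of $B_{11}$ and the identity $GP_{12}\ones=\ones-G\bv_1$. Hence $S=B_{22}-P_{21}GP_{12}$ satisfies $S\ones=\bs$. Equation \eqref{eq:block} is the usual block inversion formula.
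\end{proof}

We allow the first block to be empty, in which case $S=B$ and $U=V=I$.

\section{Properties of the fractional powers of an M-matrix}\label{sec:pow}

Throughout the paper $0<\alpha<1$ and $c_\alpha=\sin(\pi\alpha)/\pi$. If $A$ has a triplet, Theorem~\ref{thm:facts} allows us to define $A^\alpha$ as the primary matrix function \cite{higham} given by the principal branch of $z^\alpha$, with $0^\alpha=0$.

It is classical that fractional powers preserve nonsingular M-matrices \cite{ando,bcn}. The usual integral formula also gives the following extension of \cite[Thm.~9]{bimm}.

\begin{theorem}\label{thm:trip}
Let $A$ have the triplet $(P,\bu,\bv)$. Then $A^\alpha$ is an M-matrix with the triplet $(Q,\bu,\bw)$, where
\begin{equation}\label{eq:int}
\begin{aligned}
Q&=c_\alpha\int_0^\infty t^\alpha\offdiag\bigl((tI+A)^{-1}\bigr)\,dt,\\
\bw&=c_\alpha\int_0^\infty t^{\alpha-1}(tI+A)^{-1}\bv\,dt.
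\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
The identity $A^\alpha=c_\alpha\int_0^\infty t^{\alpha-1}(tI+A)^{-1}A\,dt$ holds for matrices with spectrum in the open right half plane, and trivially for a zero matrix. By Theorem~\ref{thm:facts}, $A$ is similar to a direct sum of such matrices, so the identity holds for $A$. Multiplying it by $\bu$ gives $A^\alpha\bu=\bw$. Using $(tI+A)^{-1}A=I-t(tI+A)^{-1}$ gives $\offdiag(A^\alpha)=-Q$. Finally, $Q,\bw\ge0$ because $(tI+A)^{-1}\ge0$, and Theorem~\ref{thm:facts} applies to $A^\alpha$.
\end{proof}

We now show that this triplet is well determined by the data.

\begin{theorem}\label{thm:pert}
Let $n\ge2$, and let $A,\wt A\in\mathbb R^{n\times n}$ have triplets $(P,\bu,\bv)$ and $(\wt P,\bu,\wt\bv)$ with $(\wt P,\wt\bv)\approx_\eta(P,\bv)$. Then the triplets of $A^\alpha$ and $\wt A^\alpha$ satisfy
\[
\wt Q\approx_{(2n-2-\alpha)\eta}Q,\qquad \wt\bw\approx_{(2n-\alpha)\eta}\bw.
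\]
For all $n\ge2$, $\alpha\in(0,1)$ and $\eta>0$, the factor $2n-2-\alpha$ is the smallest possible.
\end{theorem}
\begin{proof}
After a diagonal similarity we may assume that $\bu=\ones$. The triplet of $A'=e^\eta\wt A$ satisfies $(P,\bv)\le(P',\bv')\le e^{2\eta}(P,\bv)$. By Lemma~\ref{lem:inv}, in passing from $tI+A$ to $tI+A'$ the determinant does not decrease, and the adjugate grows at most by the factor $e^{2(n-1)\eta}$. Therefore
\[
(tI+A')^{-1}\le e^{2(n-1)\eta}(tI+A)^{-1}.
\]
Since $(A')^\alpha=e^{\alpha\eta}\wt A^\alpha$, equation \eqref{eq:int} yields $e^{\alpha\eta}\wt Q\le e^{2(n-1)\eta}Q$ and $e^{\alpha\eta}\wt\bw\le e^{2n\eta}\bw$. The lower bounds follow by exchanging $A$ and $\wt A$.

For optimality, let $A$ be the tridiagonal Laplacian with $p_{i,i+1}=x$ and $p_{i+1,i}=y$. The $(1,n)$ entry of $(tI+A)^{-1}$ is $x^{n-1}/\det(tI+A)$, and the determinant decreases to $t(t+y)^{n-1}$ as $x\downarrow0$. By monotone convergence,
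\[
\lim_{x\downarrow0}\frac{q_{1n}}{x^{n-1}}
=c_\alpha\,y^{\alpha+1-n}\int_0^\infty\frac{t^{\alpha-1}}{(1+t)^{n-1}}\,dt\in(0,\infty).
\]
Replacing $(x,y)$ by $(e^\eta x,e^{-\eta}y)$ thus multiplies $q_{1n}$ by a factor that tends to $e^{(2n-2-\alpha)\eta}$.
\end{proof}

We close the section by reducing the problem to the off-diagonal part of the power of a Laplacian. Given the triplet of $A\in\mathbb R^{n\times n}$, set $N=n+1$, $D_u=\diag(\bu)$, and
\begin{equation}\label{eq:aug}
P^{(0)}=\begin{bmatrix}D_u^{-1}PD_u&D_u^{-1}\bv\\0&0\end{bmatrix},\qquad
L=\cL(P^{(0)})\in\mathbb R^{N\times N}.
\end{equation}
The matrix $L$ is block triangular with leading block $D_u^{-1}AD_u$, and $L^\alpha\ones=0$. Hence
\begin{equation}\label{eq:QL}
Q_L:=-\offdiag(L^\alpha)=\begin{bmatrix}D_u^{-1}QD_u&D_u^{-1}\bw\\0&0\end{bmatrix}.
\end{equation}
The diagonal entries of $A^\alpha$ are the first $n$ row sums of $Q_L$. It is therefore enough to compute $Q_L$.

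\section{A triplet algorithm based on the trapezoidal rule}\label{sec:alg}

We assume $L\ne0$ and write $R(t)=(tI+L)^{-1}$. Fix $0<\delta\le1/4$ and set
\begin{equation}\label{eq:param}
r=\Bigl\lceil\frac19\ln\frac{36}{\delta}\Bigr\rceil,\qquad
h=\frac{\ln2}{r},\qquad
\Lambda=2^{\lceil23+\log_2(N^6/\delta)\rceil}.
\end{equation}
The numerical constants have not been optimized.

\subsection{The quadrature rule}

The nodes and the weights are
\[
\cT=\{2^{j/r}:j\in\mathbb Z\},\qquad \omega(t)=c_\alpha h\,t^{1+\alpha}.
\]
Note that $t\mapsto t/\Lambda$ is a bijection of $\cT$. The scalar estimate in the next proof follows \cite{bm}.

\begin{lemma}\label{lem:quad}
The series $J=\sum_{t\in\cT}\omega(t)\offdiag(R(t))$ converges, and $J\approx_{\delta/2}Q_L$.
\end{lemma}
\begin{proof}
Let $\beta=1+\alpha$ and $s>0$. Poisson summation for the Schwartz function $x\mapsto\exp(\beta x-se^x)$ gives
\[
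h\sum_{t\in\cT}t^\beta e^{-ts}=\sum_{l\in\mathbb Z}\Gamma(\beta+iy_l)\,s^{-\beta-iy_l},\qquad y_l=2\pi l/h.
\]
The term $l=0$ equals $\int_0^\infty t^\alpha e^{-ts}dt$. Rotating the path of Euler's integral by $\pm\pi/3$ gives $|\Gamma(\beta+iy)|\le2^\beta e^{-\pi|y|/3}\Gamma(\beta)$. Since $2\pi^2/(3\ln2)>9$, the other terms contribute a relative error of at most
\[
8\sum_{l\ge1}e^{-9rl}\le9e^{-9r}\le\delta/4,
\]
uniformly in $s$. Now $e^{-sL}$ is stochastic and $R(t)=\int_0^\infty e^{-ts}e^{-sL}ds$. Multiply the scalar estimate by $c_\alpha\offdiag(e^{-sL})\ge0$ and integrate in $s$. Tonelli's theorem and \eqref{eq:int} give $(1-\delta/4)Q_L\le J\le(1+\delta/4)Q_L$.
\end{proof}

\subsection{Elimination with pivoting}

Consider a pair $(P,\mm)$, where $P\ge0$ has zero diagonal and $\mm>0$. Partition it with a first block of size $j$. If $\cL(P)_{11}$ has an inverse $G$, we define
\begin{equation}\label{eq:E}
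\cE_j(P,\mm)=\bigl(\offdiag(P_{22}+P_{21}GP_{12}),\ \mm_2+P_{21}G\mm_1\bigr).
\end{equation}
By Lemma~\ref{lem:schur}, this pair represents the result of $j$ steps of Gaussian elimination on the array $[\,\cL(P)\ \ \mm\,]$. Thus $\cE_j=\cE_{j-1}\circ\cE_1$ wherever the right-hand side is defined. For $j=1$, $G$ is the reciprocal of the first row sum of $P$.

The next definition allows an error at each step, so that it also covers the elimination in floating point arithmetic.

\begin{definition}\label{def:red}
Let $0\le\eta\le1/(8N^2)$. Consider pairs $(P^{(k)},\mm^{(k)})$ of size $N-k$, for $k=0,\ldots,\nu$, where $L=\cL(P^{(0)})$, $\mm^{(0)}=\ones$, $\nu<N$ and $P^{(\nu)}=0$. For $k=1,\ldots,\nu$, write
\[
P^{(k-1)}=\begin{bmatrix}0&\ba_k^\top\\\bb_k&\ast\end{bmatrix},\qquad
\mm^{(k-1)}=\begin{bmatrix}\mu_k\\\ast\end{bmatrix},\qquad d_k=\ba_k^\top\ones.
\]
The pairs form an \emph{$\eta$-reduction} of $L$ if, for $k=1,\ldots,\nu$,
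\begin{itemize}
\item[(R1)] $d_k>0$ and $(P^{(k)},\mm^{(k)})\approx_\eta\cE_1(P^{(k-1)},\mm^{(k-1)})$;
\item[(R2)] $\ones^\top\bb_k\le(1+2/N)\,d_k$;
\item[(R3)] $\ones^\top P^{(k-1)}\ones\le4N^2d_k$.
\end{itemize}
\end{definition}

Condition (R2) says that the pivot column is almost diagonally dominant. The slack $2/N$ makes it possible to have a large pivot at the same time.

\begin{lemma}\label{lem:pivot}
Let $P\ge0$, $P\ne0$, have size at most $N$, row sums $\rho_i$ and column sums $\gamma_i$. Let $\eta\le1/(8N^2)$, $\wh\rho_i\approx_\eta\rho_i$ and $\wh\gamma_i\approx_\eta\frac N{N+1}\gamma_i$. Call $i$ admissible if $\wh\gamma_i\le\wh\rho_i$. Then admissible indices exist, and an admissible index $i$ with the largest $\wh\rho_i$ satisfies
\[
\gamma_i\le(1+2/N)\rho_i,\qquad \ones^\top P\ones\le4N^2\rho_i.
\]
\end{lemma}
\begin{proof}
Since $N\ge2$, we have $e^{2\eta}\le1+\frac1{4N}$. An admissible index satisfies $\gamma_i\le e^{2\eta}(1+\frac1N)\rho_i\le(1+\frac2N)\rho_i$. Any other index satisfies $\rho_i\le e^{2\eta}\frac N{N+1}\gamma_i\le(1-\frac1{2N})\gamma_i$. Both the $\rho_i$ and the $\gamma_i$ add up to $s=\ones^\top P\ones$, so the admissible row sums add up to at least $s/(2N)>0$. One of them is at least $s/(2N^2)$, and the selected one is at least $e^{-2\eta}s/(2N^2)\ge s/(4N^2)$.
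\end{proof}

Elimination with this pivoting rule produces a reduction of a symmetric permutation of $L$. We may number the indices in pivot order. Until the statement of the algorithm, an arbitrary $\eta$-reduction of $L$ is fixed.

\begin{lemma}\label{lem:red}
For $0\le k\le\nu$ we have $\frac12\ones\le\mm^{(k)}\le8N\ones$. For $0\le f\le g\le\nu$, the pair $\cE_{g-f}(P^{(f)},\mm^{(f)})$ is defined and is at most $2(P^{(g)},\mm^{(g)})$.
\end{lemma}
\begin{proof}
By (R1), $\mm^{(k)}\ge e^{-k\eta}\ones\ge\frac12\ones$. By (R1) and (R2), $\ones^\top\mm^{(k)}\le e^\eta(1+2/N)\ones^\top\mm^{(k-1)}$. Hence $\ones^\top\mm^{(k)}\le Ne^{2+N\eta}\le8N$.

By Lemmas~\ref{lem:inv} and~\ref{lem:schur}, if two pairs are related by $\approx_\eta$ and $\cE_j$ is defined at one of them, then it is defined at both, and its two values are related by $\approx_{(2j+1)\eta}$. Apply this to the two pairs in (R1), with $j=g-k$, for $k=g,g-1,\ldots,f+1$. We find in turn that $\cE_{j+1}(P^{(k-1)},\mm^{(k-1)})$ is defined and that
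\[
\cE_{j+1}(P^{(k-1)},\mm^{(k-1)})\approx_{(2j+1)\eta}\cE_j(P^{(k)},\mm^{(k)}).
\]
The indices add up to $(g-f)^2\eta\le1/8<\ln2$.
\end{proof}

\subsection{Fast and slow indices}

For each $k$ let $\bar d_k$ be an integer power of $2$ with $d_k/4\le\bar d_k\le2d_k$. Define the \emph{scales}
\begin{equation}\label{eq:tau}
\tau_0=\infty,\qquad \tau_k=\min_{j\le k}\bar d_j\quad(1\le k\le\nu),\qquad \tau_{\nu+1}=0,
\end{equation}
and, for $t\in\cT$,
\[
f(t)=\max\{k:\tau_k\ge\Lambda t\},\qquad g(t)=\max\{k:\tau_k\ge t/\Lambda\}.
\]
Then $0\le f(t)\le g(t)\le\nu$. At the node $t$, we call the index $k$ \emph{fast} if $k\le f(t)$, \emph{active} if $f(t)<k\le g(t)$, and \emph{slow} otherwise. We have
\begin{equation}\label{eq:sep}
d_k\ge\Lambda t/2\quad(1\le k\le f(t)),\qquad
\ones^\top P^{(g(t))}\ones\le16N^2t/\Lambda.
\end{equation}
The first inequality is immediate, and so is the second if $g=g(t)$ equals $\nu$. If $g<\nu$, then $\tau_{g+1}<t/\Lambda\le\tau_g$ forces $\bar d_{g+1}=\tau_{g+1}$. Hence $d_{g+1}<4t/\Lambda$, and (R3) applies.

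We first remove the fast indices. Set $M_k=\diag(\mm^{(k)})$ and
\[
R_k(s)=\bigl(sM_k+\cL(P^{(k)})\bigr)^{-1},\qquad s>0,
\]
so that $R_0=R$. For $Y\ge0$ of size $N-k$, define
\[
\Psi_k(Y)=\begin{bmatrix}\ba_k^\top/d_k\\I\end{bmatrix}Y\begin{bmatrix}\bb_k/d_k&I\end{bmatrix},\qquad
\Phi_k(Y)=\frac{\be_1\be_1^\top}{d_k}+\Psi_k(Y).
\]
The maps $\Phi_k$ do not depend on the node. They are affine with nonnegative coefficients, so they preserve inequalities and every relation $\approx_\xi$.

\begin{lemma}\label{lem:fast}
Let $t\in\cT$, $f=f(t)$ and $\xi=2N^2\eta+\delta/8$. For $0<s\le t$,
\[
R(s)\approx_\xi\Phi_1\circ\cdots\circ\Phi_f\bigl(R_f(s)\bigr).
\]
\end{lemma}
\begin{proof}
Let $1\le k\le f$ and $\theta=16N/\Lambda$. By Lemma~\ref{lem:red} and \eqref{eq:sep}, $s\mu_k\le\theta d_k$. Apply Lemma~\ref{lem:schur} to the triplet $(P^{(k-1)},\ones,s\mm^{(k-1)})$, with a first block of size $1$. Here $G=1/(d_k+s\mu_k)\approx_\theta1/d_k$. Comparing \eqref{eq:schur} with \eqref{eq:E} and using (R1), we get
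\[
(K,\bs)\approx_{\theta+\eta}(P^{(k)},s\mm^{(k)}).
\]
Lemma~\ref{lem:inv} gives $S^{-1}\approx_{(2N-3)(\theta+\eta)}R_k(s)$, and then \eqref{eq:block} gives
\[
R_{k-1}(s)\approx_{2N(\theta+\eta)}\Phi_k(R_k(s)).
\]
We compose these $f<N$ relations and note that $2N^2\theta\le\delta/8$.
\end{proof}

We turn to the slow indices. Fix $t\in\cT$, and let $f=f(t)$ and $g=g(t)$. Apply Lemma~\ref{lem:schur} to the triplet $(P^{(f)},\ones,s\mm^{(f)})$, taking as first block the $g-f$ indices that are active at $t$. Denote the resulting quantities by $G(s)$, $S(s)$, $K(s)$, $\bs(s)$, $U(s)$, $V(s)$; the partition does not vary with $s$. With $D=\diag(\bs(t))$, define
\begin{equation}\label{eq:T}
T(t)=\begin{bmatrix}G(t)&0\\0&0\end{bmatrix}+U(t)\bigl(D^{-1}+D^{-1}K(t)D^{-1}\bigr)V(t).
\end{equation}
The only nondiagonal matrix inverted here has size $g-f$. The matrix $T(t)$ can have zeros where $R_f(t)$ is positive, but the missing part is controlled by the resolvent at $t/\Lambda$.

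\begin{lemma}\label{lem:slow}
For $t\in\cT$ and $f=f(t)$,
\[
e^{-\delta/8}\,T(t)\le R_f(t)\le T(t)+\frac{\delta}{16\Lambda^2}\,R_f(t/\Lambda).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:red}, $G(0)$ exists. By Theorem~\ref{thm:facts}, $G(s)$ is nonnegative and nonincreasing for $s\ge0$, and hence so are $K(s)$, $U(s)$ and $V(s)$. In particular, for $s>0$,
\[
\bigl(K(s),\bs(s)/s\bigr)\le\cE_{g-f}(P^{(f)},\mm^{(f)})\le2(P^{(g)},\mm^{(g)}).
\]
Together with Lemma~\ref{lem:red}, \eqref{eq:schur} and \eqref{eq:sep}, this gives
\begin{equation}\label{eq:bounds}
\frac s2\,\ones\le\bs(s)\le16Ns\,\ones,\qquad K(s)\ones\le\frac{32N^2t}{\Lambda}\,\ones.
\end{equation}
Let $\Delta(s)=\diag(\bs(s)+K(s)\ones)$, so that $S(s)=\Delta(s)-K(s)$. The row sums of $\Delta(s)^{-1}K(s)$ are less than $1$, and therefore
\begin{equation}\label{eq:neumann}
S(s)^{-1}=\sum_{j\ge0}\bigl(\Delta(s)^{-1}K(s)\bigr)^j\Delta(s)^{-1}.
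\end{equation}
Write $S(t)^{-1}=F+E$, where $F$ is the sum of the terms with $j\le1$. By \eqref{eq:bounds}, $D\le\Delta(t)\le(1+64N^2/\Lambda)D\le e^{\delta/16}D$. Hence
\[
F\le D^{-1}+D^{-1}K(t)D^{-1}\le e^{\delta/8}F,
\]
and \eqref{eq:block} yields $e^{-\delta/8}T(t)\le R_f(t)\le T(t)+U(t)EV(t)$.

To bound the last term, take $s=t/\Lambda$ and $\kappa=80N^2/\Lambda<1$. By \eqref{eq:bounds},
\[
\Delta(s)\le(16N+32N^2)\frac t\Lambda I\le\kappa\,\frac t2I\le\kappa\Delta(t).
\]
Thus $\Delta(t)^{-1}\le\kappa\Delta(s)^{-1}$, while $K(t)\le K(s)$. Each term of $E$ contains at least three factors $\Delta(t)^{-1}$, so a termwise comparison with \eqref{eq:neumann} gives $E\le\kappa^3S(s)^{-1}$. Consequently,
\[
U(t)EV(t)\le\kappa^3U(s)S(s)^{-1}V(s)\le\kappa^3R_f(s).
\]
Finally, $\kappa^3\le2^{19}N^6/\Lambda^3\le\delta/(16\Lambda^2)$ by \eqref{eq:param}.
\end{proof}

The weights at $t$ and at $t/\Lambda$ differ by a factor less than $\Lambda^2$. This is why the truncation is harmless in the full sum.

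\begin{theorem}\label{thm:approx}
Given an $\eta$-reduction of $L$, let
\[
\wt R(t)=\Phi_1\circ\cdots\circ\Phi_{f(t)}\bigl(T(t)\bigr),\qquad
H=\sum_{t\in\cT}\omega(t)\offdiag(\wt R(t)).
\]
Then $H\approx_{\delta+2N^2\eta}Q_L$.
\end{theorem}
\begin{proof}
Fix $t$, and let $\Phi=\Phi_1\circ\cdots\circ\Phi_{f(t)}$. For $Y,Y'\ge0$ and $0\le c\le1$ we have $c\Phi(Y)\le\Phi(cY)$ and $\Phi(Y+cY')\le\Phi(Y)+c\Phi(Y')$. Apply $\Phi$ to the inequalities of Lemma~\ref{lem:slow}, and use Lemma~\ref{lem:fast} with $s=t$ and with $s=t/\Lambda$. Since $\xi\le9/32$, we have $e^{2\xi}\le2$, and we obtain
\[
e^{-\xi-\delta/8}\wt R(t)\le R(t)\le e^\xi\wt R(t)+\frac{\delta}{8\Lambda^2}R(t/\Lambda).
\]
Multiply by $\omega(t)$ and sum the off-diagonal parts over $\cT$. As $\omega(t)\le\Lambda^2\omega(t/\Lambda)$ and $\cT/\Lambda=\cT$, the result is
\[
e^{-\xi-\delta/8}H\le J\le e^\xi H+\frac\delta8J.
\]
Since $J$ is finite and $(1-\delta/8)^{-1}\le e^{\delta/4}$, it follows that $H\approx_{\xi+\delta/4}J$. Lemma~\ref{lem:quad} completes the proof.
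\end{proof}

\subsection{Summing over the nodes}

The series $H$ can be evaluated in finitely many operations. The nodes with $f(t)=k$ are those in the interval $(\tau_{k+1}/\Lambda,\tau_k/\Lambda]$. We split them into the sets
\[
\mathcal A_k=\{t:f(t)=k,\ t\le\Lambda\tau_{k+1}\},\qquad
\mathcal B_k=\{t:f(t)=k,\ t>\Lambda\tau_{k+1}\}.
\]
The set $\mathcal A_k$ has at most $2r\log_2\Lambda$ elements, and at each of them some index is active. At a node of $\mathcal B_k$ no index is active, and \eqref{eq:T} becomes
\[
T(t)=t^{-1}M_k^{-1}+t^{-2}M_k^{-1}P^{(k)}M_k^{-1}.
\]
This leads to the scalars
\begin{equation}\label{eq:xyz}
x_k=\sum_{t\in\mathcal B_k}\frac{\omega(t)}t,\qquad
y_k=\sum_{t\in\mathcal B_k}\frac{\omega(t)}{t^2},\qquad
z_k=\sum_{t\in\cT,\ t\le\tau_k/\Lambda}\omega(t),
\end{equation}
where $z_k$ is needed only for $k\ge1$.

Only the series $x_0$ and $y_\nu$ diverge, and we replace both by $0$. This is legitimate, since the first affects only the diagonal of the final sum and the second multiplies $P^{(\nu)}=0$. Every other nonempty sum in \eqref{eq:xyz} is geometric. If it has $p\le\infty$ terms, it equals its largest term times
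\begin{equation}\label{eq:geom}
\frac{1-e^{-\beta hp}}{1-e^{-\beta h}},
\end{equation}
with $\beta=\alpha$, $1-\alpha$ and $1+\alpha$ for $x_k$, $y_k$ and $z_k$, respectively.

Now define, for $k=0,\ldots,\nu$,
\begin{equation}\label{eq:C}
C_k=x_kM_k^{-1}+y_kM_k^{-1}P^{(k)}M_k^{-1}+\sum_{t\in\mathcal A_k}\omega(t)T(t),
\end{equation}
and run the Horner scheme
\begin{equation}\label{eq:horner}
H_\nu=C_\nu,\qquad H_{k-1}=C_{k-1}+\frac{z_k}{d_k}\be_1\be_1^\top+\Psi_k(H_k),\quad k=\nu,\ldots,1.
\end{equation}
Since $\Psi_k$ is linear and $z_k=\sum_{f(t)\ge k}\omega(t)$, a descending induction gives
\[
H_k=\sum_{t:\,f(t)\ge k}\omega(t)\,\Phi_{k+1}\circ\cdots\circ\Phi_{f(t)}\bigl(T(t)\bigr)
\]
for $k\ge1$, and the same identity off the diagonal for $k=0$. Therefore
\begin{equation}\label{eq:H0}
\offdiag(H_0)=H.
\end{equation}

Algorithm~\ref{alg:main} collects these steps. By the GTH inversion of a triplet we mean the recursive use of \eqref{eq:schur} and \eqref{eq:block} with a first block of size $1$. It takes $O(j^3)$ operations for a matrix of size $j$.

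\begin{algorithm}
\footnotesize
\textbf{Input:} A triplet $(P,\bu,\bv)$ of $A$, an exponent $0<\alpha<1$, a tolerance $0<\delta\le1/4$.

\textbf{Output:} Approximations of the triplet $(Q,\bu,\bw)$ and of the diagonal of $A^\alpha$.

Form $P^{(0)}$ by \eqref{eq:aug}; if $P^{(0)}=0$, return $A^\alpha=0$\;
Set $\mm^{(0)}=\ones$, $k=0$, and $r,h,\Lambda$ as in \eqref{eq:param}\;
\While{$P^{(k)}\ne0$}{
 select a pivot of $P^{(k)}$ as in Lemma~\ref{lem:pivot} and move it to the first position, permuting all stored pairs accordingly\;
 $(P^{(k+1)},\mm^{(k+1)})=\cE_1(P^{(k)},\mm^{(k)})$,\quad $k\gets k+1$\;
 let $\bar d_k$ be the largest power of $2$ not exceeding $d_k$\;
}
Set $\nu=k$ and compute the scales \eqref{eq:tau}\;
Compute the scalars \eqref{eq:xyz} by \eqref{eq:geom}, with $x_0=y_\nu=0$\;
\For{$k=0,\ldots,\nu$}{
 for each $t\in\mathcal A_k$ compute $G(t)$ by GTH inversion, and then $T(t)$ by \eqref{eq:T}\;
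 form $C_k$ by \eqref{eq:C}\;
}
Compute $H_0$ by \eqref{eq:horner} and undo the permutation\;
Recover $Q$, $\bw$ and the diagonal of $A^\alpha$ from \eqref{eq:QL}, with $\offdiag(H_0)$ in place of $Q_L$.
\caption{\footnotesize Computing the triplet of $A^\alpha$}\label{alg:main}
\end{algorithm}

We count as one operation an arithmetic operation, a comparison, reading or setting a binary exponent, and an evaluation of one of the scalar functions
\begin{equation}\label{eq:scalar}
x^\alpha\quad(x>0),\qquad 1-e^{-x}\quad(x>0),\qquad 2^x\quad(0\le x<1).
\end{equation}
The first of these is the case $n=1$ of our problem. A node $2^{j/r}$ is identified by the integer $j$, so nodes and scales are compared exactly, in integer arithmetic. Apart from this bookkeeping and from \eqref{eq:scalar}, the algorithm only adds, multiplies, divides and compares nonnegative numbers.

\begin{theorem}\label{thm:cost}
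Algorithm~\ref{alg:main} performs $O(n^3\log(1/\delta)\log(n/\delta))$ operations, with an absolute implied constant. In exact arithmetic its output is related by $\approx_\delta$ to the triplet and the diagonal of $A^\alpha$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:pivot}, the first loop produces a $0$-reduction. The accuracy then follows from Theorem~\ref{thm:approx} and \eqref{eq:H0}.

The first loop, the scalars \eqref{eq:xyz}, the first two terms of all the $C_k$, and the recursion \eqref{eq:horner} cost $O(N^3)$ in total. A node with $j=g(t)-f(t)\ge1$ active indices costs $O(jN^2)$. Indeed, it requires one inversion of size $j$, some sums and diagonal scalings, and a fixed number of matrix products in which one of the three dimensions is $j$. The index $k\le\nu$ is active exactly when $\tau_k/\Lambda<t\le\Lambda\tau_k$, so that
\[
\sum_{t\in\cT}\bigl(g(t)-f(t)\bigr)=2\nu r\log_2\Lambda.
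\]
The total cost is thus $O(N^3r\log\Lambda)$.
\end{proof}

\section{Error analysis}\label{sec:err}

We work in binary floating point arithmetic without overflow or underflow, and the input triplet consists of floating point numbers. We assume that each addition, multiplication and division of nonnegative numbers, and each evaluation of \eqref{eq:scalar}, returns a value related by $\approx_\varepsilon$ to the exact result. The same is assumed for the conversion of integers and for the stored constants $c_\alpha$, $h$, $\alpha$ and $1\pm\alpha$. For the arithmetic operations this is the standard model, with $\varepsilon$ slightly larger than the unit roundoff. No higher order terms are neglected below.

All sums are formed along a balanced binary tree. A sum of $p$ nonnegative numbers then adds $\lceil\log_2p\rceil\varepsilon$ to the largest error of its terms. Here and below, ``error $\eta$'' refers to the relation $\approx_\eta$. We put
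\[
\eta_0=(\lceil\log_2N\rceil+3)\,\varepsilon.
\]

Following O'Cinneide \cite{ocinneide}, we treat each computed Schur complement as exact data for the next step. We first recall the resulting bound for the inverse, which has the order stated in \cite[Sect.~5]{bimm}.

\begin{lemma}\label{lem:gth}
The GTH inversion of a nonsingular matrix of size $j\le N$, given by a floating point triplet $(P,\ones,\bv)$, has error $O(j^2\eta_0)$.
\end{lemma}
\begin{proof}
Let $\chi_j$ be the worst error for size $j$, so that $\chi_1\le\varepsilon$. With a first block of size $1$, the quantities $G,U,V,K,\bs$ are computed with error $O(\eta_0)$. By Lemma~\ref{lem:inv}, the exact inverse of the matrix with the computed triplet differs from $S^{-1}$ by an error $O(j\eta_0)$. The recursive call adds $\chi_{j-1}$, and the evaluation of \eqref{eq:block} adds $O(\eta_0)$. Hence $\chi_j\le\chi_{j-1}+O(j\eta_0)$.
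\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $A\in\mathbb R^{n\times n}$ be an M-matrix given by a triplet $(P,\bu,\bv)$, let $0<\alpha<1$ and $0<\delta\le1/4$, and assume that
\[
\psi:=C\bigl(N^2\log_2N+\log_2\log_2(1/\delta)\bigr)\,\varepsilon\le1,\qquad N=n+1.
\]
In the arithmetic described above, Algorithm~\ref{alg:main} stops after $O(n^3\log(1/\delta)\log(n/\delta))$ operations. The computed matrix $\wh X$ and the computed vector $\wh\bw$ satisfy
\[
|\wh X-A^\alpha|\le2(\delta+\psi)\,|A^\alpha|,\qquad
|\wh\bw-A^\alpha\bu|\le2(\delta+\psi)\,A^\alpha\bu.
\]
\end{theorem}
\begin{proof}
For $C$ large enough, the hypothesis implies $\eta_0\le1/(8N^2)$.

\emph{Scaling.} The matrix $P^{(0)}$ is formed with error $2\varepsilon$. Let $L'$ be the Laplacian of the computed matrix. By Theorem~\ref{thm:pert}, $Q_{L'}\approx_{4N\varepsilon}Q_L$.

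\emph{Elimination.} From now on, $(P^{(k)},\mm^{(k)})$ denote the computed pairs, and $d_k$ is the exact first row sum of $P^{(k-1)}$. The computed row sums and scaled column sums satisfy the hypotheses of Lemma~\ref{lem:pivot} with $\eta=\eta_0$. This gives (R2), (R3) and $d_k>0$. Each entry of $\cE_1$ is obtained from the computed pivot by a division, a multiplication and an addition, so (R1) holds with $\eta=\eta_0$. Moreover, $d_k/4\le\bar d_k\le2d_k$.

The computed pairs are therefore an $\eta_0$-reduction of $L'$, and the operation count of Theorem~\ref{thm:cost} applies to them. Let $T(t)$, $C_k$ and $H_k$ be the exact quantities defined by this reduction and by the computed scales. Theorem~\ref{thm:approx} and \eqref{eq:H0} give
\begin{equation}\label{eq:mid}
\offdiag(H_0)\approx_{\delta+2N^2\eta_0+4N\varepsilon}Q_L.
\end{equation}
It remains to bound the error made in evaluating $H_0$.

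\emph{Scalars.} Writing $2^{j/r}=2^{\lfloor j/r\rfloor}2^{(j\bmod r)/r}$, we obtain each node with error $O(\varepsilon)$. The functions \eqref{eq:scalar} have relative condition number at most $1$. Hence the weights and, through \eqref{eq:geom}, the scalars $x_k,y_k,z_k$ have error $O(\varepsilon)$, uniformly in $\alpha$ and in the number of terms.

\emph{Nodes with active indices.} The triplet of the active block is formed as in Lemma~\ref{lem:schur}, with error $O(\eta_0)$. By Lemmas~\ref{lem:inv} and~\ref{lem:gth}, $G(t)$ is computed with error $O(N^2\eta_0)$. The matrix $T(t)$ is obtained from $G(t)$ and the stored pair by a fixed number of sums and products of nonnegative matrices and of diagonal inversions. Its error is thus $O(N^2\eta_0)$ as well. The sum \eqref{eq:C} has at most $2r\log_2\Lambda+2$ terms, so every $C_k$ is computed with error
\[
O\bigl(N^2\eta_0+\varepsilon\log(r\log\Lambda)\bigr)=O\bigl(N^2\log N+\log\log(1/\delta)\bigr)\,\varepsilon.
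\]

\emph{Horner scheme.} Each step of \eqref{eq:horner} is affine in $H_k$ with nonnegative coefficients. It adds $O(\eta_0)$ to the largest of the errors in $H_k$, $C_{k-1}$ and $z_k$. All the steps together add $O(N\eta_0)$, and the final scaling and row sums add $O(\eta_0)$.

Combining these bounds with \eqref{eq:mid}, every output has error at most $\delta+\psi$ if $C$ is large enough. The claim follows because $e^x-1\le2x$ for $0\le x\le5/4$.
\end{proof}

The theorem covers all the roots $A^{1/p}$, $p\ge2$, with bounds independent of $p$. It also gives the inverse roots.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, if $A$ is nonsingular, then $O(n^3)$ further operations give a matrix $\wh Y\approx_\chi A^{-\alpha}$, where $\chi=O(n(\delta+\psi))$.
\end{corollary}
\begin{proof}
By \eqref{eq:QL}, the computed approximation of $Q_L$ contains a triplet of $D_u^{-1}A^\alpha D_u$ with error at most $\delta+\psi$. Apply GTH inversion to it, undo the scaling, and use Lemmas~\ref{lem:inv} and~\ref{lem:gth}.
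\end{proof}

\section{Comparison with Cyclic Reduction}\label{sec:cr}

In exact arithmetic, CR and the Incremental Newton iteration are forms of Newton's method \cite[Sect.~4]{bimm}. Suppose that they are applied to a matrix $L$ with a scaling factor $s\ge\max_iL_{ii}$. The approximation of $L^{1/2}$ after $\ell$ steps of CR is then $\phi_\ell(L)$, where
\[
\phi_0(z)=\frac12\bigl(s^{1/2}+s^{-1/2}z\bigr),\qquad
\phi_{\ell+1}(z)=\frac12\Bigl(\phi_\ell(z)+\frac z{\phi_\ell(z)}\Bigr).
\]
For $s\ge1$ and $z\ge0$ we have $\phi_\ell(z)\ge2^{-\ell-1}$. The matrices $\diag(1,\lambda)$ with $\lambda\downarrow0$ show that the number of steps needed for a given component-wise accuracy has no bound in terms of the size. Many steps can be necessary even when the entries are small integers.

\begin{proposition}\label{prop:cr}
Let $L$ be the Laplacian of size $n+1$ whose nonzero weights are $p_{i,i+1}=1$ for $1\le i\le n$ and $p_{i+1,i}=4$ for $1\le i<n$. If every entry of $\phi_\ell(L)$ is within a factor $2$ of the corresponding entry of $L^{1/2}$, then $\ell\ge n-2$.
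\end{proposition}
\begin{proof}
The leading $n\times n$ block $A$ of $L$ is an irreducible nonsingular M-matrix with $A\ones=\be_n$. Let $\lambda>0$ be its smallest eigenvalue and $\bm q>0$ a corresponding left eigenvector. With $W=\diag(4^{1-i})_{i=1}^n$, the matrix $WA$ is symmetric, so that
\[
\lambda\le\frac{\ones^\top WA\ones}{\ones^\top W\ones}\le4^{1-n}.
\]
Since $L\ones=0$, the first $n$ entries of the last columns of $-\phi_\ell(L)$ and $-L^{1/2}$ form the vectors $(\phi_\ell(A)-\phi_\ell(0)I)\ones$ and $A^{1/2}\ones$. By hypothesis, the first vector is at least half the second. Multiplying by $\bm q^\top$ gives
\[
\theta_\ell:=\phi_\ell(\lambda)-\phi_\ell(0)\ge\lambda^{1/2}/2.
\]
On the other hand, $\theta_0\le\lambda$ and $\theta_{j+1}=\theta_j/2+\lambda/(2\phi_j(\lambda))\le\theta_j/2+2^j\lambda$. By induction $\theta_\ell\le2^\ell\lambda$. Hence $2^{\ell+1}\ge\lambda^{-1/2}\ge2^{n-1}$.
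\end{proof}

On these matrices the CR algorithm of \cite{bimm}, whose steps have cubic cost, takes at least order $n^4$ operations, and an error estimate containing $2^\ell$ is exponential in $n$. Algorithm~\ref{alg:main} reaches the same accuracy in $O(n^3\log n)$ operations, with mantissas of $O(\log n)$ bits.

\begin{remark}
The problem contains the component-wise accurate multiplication of nonnegative matrices. If $X,Y\ge0$ are scaled to have row sums at most $1/2$, then
\[
A=\begin{bmatrix}I&-X&0\\0&I&-Y\\0&0&I\end{bmatrix}
\]
has a triplet with $\bu=\ones$, and the $(1,3)$ block of $A^\alpha$ is $-\frac12\alpha(1-\alpha)XY$. Lowering the exponent $3$ in Theorem~\ref{thm:main} would therefore give a subcubic component-wise accurate product.
\end{remark}

\section{Conclusions}\label{sec:conc}

For an M-matrix given by a triplet and for $0<\alpha<1$, the triplet of $A^\alpha$ obeys essentially the same perturbation bound as the inverse. In the model of Section~\ref{sec:err}, it can be computed with essentially the same rounding error bound, at a cost larger by two logarithmic factors. None of these bounds involves $\alpha$, the singularity of $A$, or the size of its entries.

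These are worst-case results, and we report no numerical experiments. The parameter $\Lambda$ in \eqref{eq:param} is large, and for the square root of a moderately conditioned matrix CR should remain much cheaper. Our analysis concerns Algorithm~\ref{alg:main} only; it does not decide whether the rounding errors of CR can really grow like $2^\ell$.

Two questions remain. The first is whether the fast and slow indices can be removed inside CR itself, which might save one logarithm for $\alpha=1/2$. The second concerns other functions represented by integrals of resolvents. The truncation argument uses the weights only through the inequality $\omega(\Lambda t)\le\Lambda^2\omega(t)$, and we do not know whether a nearly cubic cost is possible without such a growth condition.

\end{document}
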